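# Evaluating Nearby Policies with Time-Pooled Partial Models: A Sharp Radius and a Tower-Sized Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial model is a Markov model over observations, fitted by pooling the transitions of partially observed episodes over time. With exact importance weights and unlimited data, it is known to evaluate correctly the policy for which it was weighted. We determine how far this guarantee extends. We consider undiscounted episodes of at most $T$ steps, rewards in $[0,1]$, and two policies whose action probabilities agree up to a factor $1\pm\delta$. Models are run until they terminate, and worst cases range over finite POMDPs of any size. A model fitted for one policy and used for the other has a phase transition at $\delta T=2\pi$. For $\delta=\theta/T$ with fixed $\theta<2\pi$, its error is $O(\delta T^2)$. For fixed $\theta>2\pi$, its worst-case error is a tower of exponentials of height $(1-2\pi/\theta)T+O(1)$. Weights clipped to the last $c\le T/3$ steps *shrink* the critical radius, to $\Theta(1/(T\sqrt c+c^2))$. Finally, the unclipped estimator can need exponentially many episodes even when all weights lie in $[1/2,3/2]$.

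**Keywords:** Partial Observability, Off-Policy Evaluation, Weight Clipping, Lower Bounds

## 1. Introduction

A learned model is valuable because it answers questions about policies that were never run. Partial observability puts this at risk, since the fitted dynamics then depend on the policy that gathered the data. Chaudhari, Thomas, and da Silva study this dependence for *partial models*, which treat observations as states. They show that a partial model consistently evaluates its own data-collecting policy. They also show that importance weighting moves this guarantee to any chosen target policy, and call the result the importance-weighted partial model (IWPM). Their experiments indicate that clipping the weights often helps.

These guarantees concern one policy, exact weights, and unlimited data. One would like to relax each condition. Policy improvement needs a model that remains valid near the policy it was fitted for, long horizons need clipping, and every application has finite data. One might expect each relaxation to be harmless when the policies involved are close.[1]

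In this paper, we find limits on all three relaxations. Let $T$ be the horizon and $\delta$ the largest relative change in an action probability.

- **Nearby policies.** A partial model remains stable out to the radius $\delta=2\pi/T$. Past that radius, up to polynomial factors, each additional step of horizon exponentiates its worst-case error (Theorem 3). For large $T$, the error is $O(T)$ at $\delta=6/T$ and exceeds a tower of height $T/10$ at $\delta=7/T$. In both cases the two policies generate episodes at Kullback–Leibler divergence only $O(1/T)$.
- **Clipped weights.** Keeping the last $c\le T/3$ importance ratios reduces the radius to $\Theta(1/(T\sqrt c+c^2))$. For $c=o(T^{2/3})$, the radius is asymptotic to $2\pi/(T\sqrt c)$ (Theorem 4).
- **Finite data.** Unclipped IWPM can require exponentially many episodes, even when the policies differ at no more than one step per episode (Theorem 5).

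The lower bounds concern these model-based estimators specifically. Ordinary importance sampling is accurate near the critical radii and in the setting of Theorem 5.

[1] Policy-dependence of fitted models is the critique of Lucas (1976). Leeper and Zha (2003) ask, for monetary policy, when an intervention is modest enough for the critique to be ignored.

## 2. Problem Setup

**Problem Setup:** Let $M$ be a finite episodic POMDP with a deterministic, many-to-one observation map. Termination has its own observation $\bot$, which repeats forever with reward zero. An episode is $(O_0,A_0,R_0,O_1,\dots)$, and $J(\pi;M)=\mathbb E_\pi[\sum_tR_t]$. The behavior policy $\pi_b$ and the evaluation policy $\pi_e$ map observations to distributions over actions.

**Assumption 1** *Rewards lie in $[0,1]$, $O_T=\bot$ almost surely, and $|\pi_e(o,a)-\pi_b(o,a)|\le\delta\,\pi_b(o,a)$ for all $o$ and $a$, where $0<\delta\le1/2$.*

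Let $\rho_t=\pi_e(O_t,A_t)/\pi_b(O_t,A_t)$, with $\rho_t=1$ before the start and after termination. Following Chaudhari et al. (2024), the weight with clipping factor $c\ge1$ is $W_t=\prod_{j=t-c+1}^t\rho_j$. Given $n$ episodes of $\pi_b$, the partial model $\hat M_n^{(c)}$ uses the empirical law of $O_0$ and

$$
\hat p(o,a,o')=\frac{\sum_{i,t}W^i_t\,\mathbf 1^i_t\{o,a,o'\}}{\sum_{i,t}W^i_t\,\mathbf 1^i_t\{o,a\}},\qquad
\hat R(o,a,o')=\frac{\sum_{i,t}W^i_t\,\mathbf 1^i_t\{o,a,o'\}R^i_t}{\sum_{i,t}W^i_t\,\mathbf 1^i_t\{o,a,o'\}}. \tag{1}
$$

A policy is evaluated by its expected total reward in this model until $\bot$ is reached. For $c\ge T$ the model is IWPM. For $c=1$ the weight cancels, leaving the unweighted, or *naive*, partial model.

Replacing the sums over episodes by expectations gives the almost sure limit $\hat M^{(c)}_\infty$. We study the worst-case asymptotic error

$$
\mathcal E_c(T,\delta)=\sup\big|J(\pi_e;\hat M^{(c)}_\infty)-J(\pi_e;M)\big|,
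$$

where the supremum is over all $(M,\pi_b,\pi_e)$ satisfying Assumption 1. It is nondecreasing in $\delta$.

IWPM for a policy $\pi$ converges to the naive model of data collected by $\pi$ (Theorem 3 of Chaudhari, Thomas, and da Silva). Thus $\mathcal E_1$ is also the worst-case error of reusing an exactly weighted model for a policy within $\delta$ of its target.

**Notation:** We write $\mathbf 1_t\{o,a,o'\}$ for $\mathbf 1\{O_t=o,A_t=a,O_{t+1}=o'\}$, and similarly for shorter tuples. Unlabeled expectations are under $\pi_b$. The tower function is $\mathrm{tow}(h)=1$ for $h<1$ and $\mathrm{tow}(h)=\exp(\mathrm{tow}(h-1))$ for $h\ge1$.

## 3. Challenges Arising from Pooling over Time

Aggregating states is known to amplify distribution shift. The closest result is that of Jia et al. (2024), who show that the concentrability coefficient of an aggregated model can be exponential in the horizon when the true coefficient is polynomial. Amortila et al. (2026) extend this notion of coverage to discounted linear evaluation. In a tabular model that is layered by time or discounted, however, predicted returns automatically stay in the range of true returns. For clipped weights used without a model, Hu and Wager (2023) bound the bias under a mixing assumption, and their bound improves as the window grows.

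Equation (1) sums over $t$, so the fitted model does not know the horizon. We describe two consequences informally. The Appendix turns them into proofs.

**Spurious Cycles:** Suppose that episodes cross a corridor in either direction, and that position is observed but direction is not. Every real episode leaves the corridor promptly, but the partial model is a random walk. If the weights give inward steps slightly more mass than outward steps, the walk drifts toward the center and stays for an exponentially long time.

**Concealed Termination:** Suppose that the observation is a height on a ladder, and that episodes start at height $x$ with probability proportional to $e^{-x}$. Episodes that have fallen a distance $d$ are outnumbered $e^d$ to one by those that start at their new height. The pooled model therefore barely registers what they do next. They can take an exponentially longer second fall with little effect on the model's mean drift, then a third, and so on. If episodes end only after the last fall, the model's termination probability is the reciprocal of a tower.

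On-policy, the downward drift caused by the falls keeps the model near the foot of the ladder, where it does terminate. A small change of policy can reverse that drift.

## 4. Our Results: The Radius of a Partial Model

The upper bounds rest on an identity that holds for every POMDP. Let $u(o)$ be the expected number of visits to $o$ when $\pi_e$ is run in $\hat M^{(c)}_\infty$, and let $m(o)=\sum_t\mathbb E[W_t\mathbf 1_t\{o\}]$. Put $w_t=u(O_t)/m(O_t)$, with $w_t=1$ before the start and after termination. Let $\psi(b,a)=b\log(b/a)-b+a$, which is nonnegative.

**Lemma 2** *Under Assumption 1, $0<w_t<\infty$ almost surely, $J(\pi_e;\hat M^{(c)}_\infty)=\sum_{t=0}^{T-1}\mathbb E[w_tW_tR_t]$, and*

$$
\sum_{t=-1}^{T-1}\mathbb E\,\psi(w_tW_t,\,w_{t+1})=\sum_{t=0}^{T-1}\mathbb E\big[w_t\,\psi(W_t,1)\big]. \tag{2}
$$

When $\pi_e=\pi_b$, the right side vanishes and forces $w_t\equiv1$. This recovers the known on-policy guarantee.

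Otherwise, the right side is a budget that lets $w_t$ vary along an episode, and the budget itself grows with $w_t$. For $c=1$, this feedback is governed by iterating $y\mapsto e^y-1+k$ with $k\approx\delta^2/2$. An orbit of this map needs about $2\pi/\delta$ steps to pass the origin, after which it grows as a tower. The same map gives the fall lengths in the ladder, so the upper and lower bounds meet.

**Theorem 3** *There is an absolute constant $C$ such that, for all $T\ge1$ and $0<\delta\le1/2$, with $h=T-2\pi/\delta$,*

$$
\delta^{6}\,\mathrm{tow}(h-C)-T\;\le\;\mathcal E_1(T,\delta)\;\le\;3\delta^{-3}\,\mathrm{tow}(h+C).
$$

*Moreover, for each $0<\theta<2\pi$ there is $K_\theta$ such that $\delta T\le\theta$ implies $\mathcal E_1(T,\delta)\le K_\theta\,\delta T^2$.*

One might expect the radius to increase with $c$, since the asymptotic error vanishes at $c=T$. Over the range $c\le T/3$, its order of magnitude decreases instead.

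**Theorem 4** *Let $1\le c\le T$ and $0<\delta\le1/2$.*

*(a) For each $0<\theta<2\pi$ there are $\varepsilon_\theta,K_\theta>0$ such that, if $\delta\sqrt c\,T\le\theta$ and $\delta c^2\le\varepsilon_\theta$, then $\mathcal E_c(T,\delta)\le K_\theta\,\delta\sqrt c\,T^2$.*

*(b) For each $\theta>2\pi$ there is $T_\theta$ such that, if $T\ge T_\theta$, $c\le T/3$ and $\delta\sqrt c\,(T-c)\ge\theta$, then $\mathcal E_c(T,\delta)\ge\mathrm{tow}\big((1-2\pi/\theta)T/2\big)$.*

*(c) There is an absolute constant $K_0$ such that, if $c\le T/3$ and $\delta c^2\ge K_0$, then $\mathcal E_c(T,\delta)\ge\mathrm{tow}(T/3)$.*

For large $T$ and $c\le T/3$, the error thus passes from $O(T)$ to a tower of height $\Omega(T)$ at $\delta=\Theta(1/(T\sqrt c+c^2))$. When $c=o(T^{2/3})$, parts (a) and (b) locate the transition at $(2\pi+o(1))/(T\sqrt c)$.

Exact weights remove the asymptotic error. Sampling noise in the weights can still create a trap, much as disorder does for a random walk in a random environment (Sinai, 1982).

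**Theorem 5** *There are absolute constants $K$ and $n_0$ with the following property. For every $T=2\ell+1\ge3$ and $n\ge n_0$, there is an instance satisfying Assumption 1 with $\delta=1/2$, at most $KT+1$ nonterminal observations, at most two states per observation, and all unclipped weights in $\{1/2,1,3/2\}$, on which*

$$
\Pr\Big(J(\pi_e;\hat M_n^{(T)})\ge 6\,(6/5)^{\ell}/n\Big)\ge0.9 .
$$

*Entries of (1) without data may be filled in arbitrarily, with nonnegative rewards.*

For $n_0\le n\le(6/5)^\ell/T$, this estimate is at least $6T$, while the true return is at most $T$. Per-decision importance sampling has root-mean-square error at most $T/\sqrt n$ on the same instance, because it averages unbiased terms in $[0,3T/2]$.

All proofs are in the Appendix. We know of no earlier sharp radius or tower-type bound for partial models.

## 5. Diagnostic Consequences

(a) *Clipping can be worse than not weighting.* Take $\delta=T^{-5/4}$ and $c=\lceil50\sqrt T\rceil$, with $T$ large. By Theorem 3, the naive model has error $O(T^{3/4})$ on every POMDP. By Theorem 4(b), there is a POMDP on which the clipped model errs by a tower of height $\Omega(T)$.

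(b) *Pooling over time is the cause.* If the observation includes $t$, model episodes last at most $T$ steps. The divergence between the episode laws of $\pi_e$ and $\pi_b$ is then at most $\delta^2T$, both in $M$ and in the naive model. The two environments agree on the return of $\pi_b$, so Pinsker's inequality bounds the naive error by $\sqrt2\,\delta T^{3/2}$.

(c) *Truncating the estimate to $[0,T]$ does not repair it.* Our ladders give reward 1 at every step. If the model predicts a return $L>T$, multiply all rewards by $T/L$. The model then predicts $T$, while the true return is at most $T^2/L$.

(d) *Tower-sized errors require many observations.* By the matrix-tree theorem (Chaiken, 1982), expected visit counts of an absorbing chain on $\mathcal O$ are ratios of polynomials in its transition probabilities, with nonnegative coefficients and degrees at most $|\mathcal O|$. In the naive model, replacing $\pi_b$ by $\pi_e$ changes each transition probability by a factor within $1\pm\delta$. The prediction is therefore at most $T\big(\frac{1+\delta}{1-\delta}\big)^{|\mathcal O|}$. Theorem 3 describes what can be guaranteed independently of $|\mathcal O|$, whereas Theorem 5 uses only $O(T)$ observations.

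## 6. Conclusion

We asked how far the guarantee of a time-pooled partial model extends beyond one policy, exact weights, and unlimited data. For undiscounted episodes and arbitrary finite observation sets, the model is stable within the radius $2\pi/T$ and has a tower-sized worst case outside it. Clipping to at most a third of the horizon shrinks this radius, and exact weights can require exponentially many episodes even when they are bounded. The sharp joint dependence on the horizon and the number of observations remains open, as does the radius for $T/3<c<T$.

## References

Philip Amortila, Audrey Huang, Akshay Krishnamurthy, and Nan Jiang. A unifying view of coverage in linear off-policy evaluation. *arXiv:2601.19030*, 2026.

Seth Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM Journal on Algebraic and Discrete Methods*, 3(3), 1982.

Shreyas Chaudhari, Philip S. Thomas, and Bruno Castro da Silva. Learning models and evaluating policies with offline off-policy data under partial observability.

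Shreyas Chaudhari, Ameet Deshpande, Bruno Castro da Silva, and Philip S. Thomas. Abstract reward processes: Leveraging state abstraction for consistent off-policy evaluation. *Advances in Neural Information Processing Systems*, 2024.

Monroe D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28, 1975.

William Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, 1971.

Yuchen Hu and Stefan Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 51(4), 2023.

Zeyu Jia, Alexander Rakhlin, Ayush Sekhari, and Chen-Yu Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *arXiv:2403.17091*, 2024.

Aaron Klebanoff. π in the Mandelbrot set. *Fractals*, 9(4), 2001.

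Eric M. Leeper and Tao Zha. Modest policy interventions. *Journal of Monetary Economics*, 50(8), 2003.

Robert E. Lucas. Econometric policy evaluation: A critique. *Carnegie-Rochester Conference Series on Public Policy*, 1, 1976.

Yves Pomeau and Paul Manneville. Intermittent transition to turbulence in dissipative dynamical systems. *Communications in Mathematical Physics*, 74, 1980.

Yakov G. Sinai. The limiting behavior of a one-dimensional random walk in a random medium. *Theory of Probability and Its Applications*, 27(2), 1982.

## Appendix A. The Entropy Identity

**Proof of Lemma 2.** Discard observations with $m(o)=0$. Conditioning on the history before $A_t$ gives $\sum_t\mathbb E[W_t\mathbf 1_t\{o,a\}]=m(o)\pi_e(o,a)$. Hence the model, run under $\pi_e$, moves from $o$ by drawing $(a,o')$ with probability

$$
\frac1{m(o)}\sum_t\mathbb E\big[W_t\mathbf 1_t\{o,a,o'\}\big]. \tag{3}
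$$

Every remaining observation lies on a possible episode. The weights are positive, so every transition of that episode is possible in the model. Each observation is therefore reachable in the model and can reach $\bot$, which gives $0<u(o)<\infty$. Multiplying (3) by $u(o)\hat R(o,a,o')$ and summing gives the formula for the return.

Let $f=\log(u/m)$, with $f(\bot)=0$. Along a model episode, the initial value of $f$ and all its increments sum to zero. Taking expectations and using (3),

$$
\sum_{t=-1}^{T-1}\mathbb E\big[w_tW_t\log(w_{t+1}/w_t)\big]=0,
$$

where the term $t=-1$ is $\mathbb Ef(O_0)$. Now sum the expectations of the identity

$$
\psi(w_tW_t,w_{t+1})=w_t\psi(W_t,1)-w_tW_t\log(w_{t+1}/w_t)+(w_{t+1}-w_t).
$$

The last terms telescope to $w_T-w_{-1}=0$, and $\psi(W_{-1},1)=0$. This proves (2). ∎

Let $Q$ denote either side of (2), and define

$$
U=\sum_{t=0}^{T-1}\mathbb Ew_t,\qquad \xi_t=W_t-1,\qquad F_k(y)=e^y-1+k.
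$$

The next step uses the variational form of relative entropy, in the manner of Donsker and Varadhan (1975).

**Lemma 6** *If $k>0$ and real numbers $y_{-1},\dots,y_T$ satisfy $y_{t+1}=F_k(y_t)$, then*

$$
kU\le Q+(y_T-y_{-1})+\sum_{t=0}^{T-1}|y_t|\,\big|\mathbb E[w_t\xi_t]\big|.
$$

**Proof.** We have $\psi(b,a)=\max_y\{by-(e^y-1)a\}$ and $e^{y_t}-1=y_{t+1}-k$. Therefore

$$
Q\ge\sum_{t=-1}^{T-1}\Big(y_t\mathbb E[w_tW_t]-(y_{t+1}-k)\mathbb Ew_{t+1}\Big)
=\sum_{t=0}^{T-1}y_t\mathbb E[w_t\xi_t]+y_{-1}-y_T+k(U+1).
$$

Rearranging gives the claim. ∎

## Appendix B. The Iterated Map

Slow passage near a tangency is classical (Pomeau and Manneville, 1980), as is the appearance of $\pi$ in the passage time (Klebanoff, 2001). We prove the version we need.

**Lemma 7** *For $0<k\le1$, let $\tau(k)=\min\{j:F_k^j(-1)\ge2\}$. Then $\tau(k)=\pi\sqrt{2/k}+O(1)$, uniformly in $k$. For $0\le k\le1$ and integers $j\ge0$, we have $F_k^j(y)\ge\mathrm{tow}(j)$ if $y\ge2$, and $F_k^j(y)\le\mathrm{tow}(j+1)$ if $y\le2$.*

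**Proof.** The map $F_k$ is increasing, and $F_k(y)\ge y$. The tower bounds follow by induction from $F_k(y)\le e^y$ and, for $y\ge2$, from $F_k(y)-1\ge e^{y-1}$.

Let $v(y)=F_k(y)-y$, and fix a sufficiently small absolute constant $r>0$. Outside $[-r,r]$, $v$ is bounded below by a positive constant, so the orbit spends $O(1)$ steps in $[-1,2]\setminus[-r,r]$. If $k\ge r^2$, both $\tau(k)$ and $\pi\sqrt{2/k}$ are $O(1)$. Assume then that $k<r^2$.

For $|y|\le r$ we have $v'(y)^2=O(v(y))$. For $0\le s\le1$ we also have $v(y+sv(y))=v(y)\big(1+sv'(y)+O(v(y))\big)$. Define

$$
\Phi(y)=\int_0^y\frac{dx}{v(x)}+\tfrac12\log v(y).
$$

These expansions give

$$
\Phi(F_k(y))-\Phi(y)=\big(1-\tfrac12v'(y)\big)+\tfrac12v'(y)+O(v(y))=1+O(v(y)).
$$

Sum this over the orbit points in $[-r,r]$. The values $v(y)$ are the step lengths, so they sum to $O(1)$. The orbit enters at a point of $[-r,-r/2]$ and exits to a point of $(r,2r]$. On these two intervals, $1/v$ and $|\log v|$ are $O(1)$. Thus

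$$
\tau(k)=\int_{-r}^r\frac{dx}{v(x)}+O(1).
$$

With $q(x)=k+x^2/2$, we have $1/v=1/q-x^3/(6q^2)+O(1)$ on $[-r,r]$. The odd term integrates to zero, and $\int_{-r}^rdx/q=\pi\sqrt{2/k}+O(1)$. ∎

## Appendix C. The Ladder

In this appendix the actions are $\pm1$, $\pi_b$ is uniform, and $\pi_e(o,a)=(1+\delta a)/2$. Hence $\rho_t=1+\delta A_t$.

We shift time so that episodes begin at time $1-c$. Times $1-c,\dots,-1$ form a *prelude*, which is empty if $c=1$. The remaining times are $0,\dots,N-1$, where $N=T-c+1\ge2$.

A *design* consists of a nonempty event $\mathcal G$ determined by the prelude actions, together with real functions $G_t$ of $(A_j)_{j<t}$ for $0\le t\le N-1$. Write $\bar{\mathbb E}[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1_{\mathcal G}]$ for independent uniform actions, and set $\nu_t=\bar{\mathbb E}[W_te^{G_t}]$. For $0\le t\le N-2$, define the *gain*

$$
g_t=\frac{\bar{\mathbb E}[W_te^{G_t}(G_{t+1}-G_t)]}{\nu_t}-\log\frac{\nu_{t+1}}{\nu_t}.
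$$

Then define

$$
y_0=g_0-1,\qquad y_t=F_{g_t}(y_{t-1}),\qquad s_0=0,\qquad s_{t+1}=s_t-y_t-\log\frac{\nu_{t+1}}{\nu_t},
$$

and put $X_t=G_t+s_t$.

**Lemma 8** *If $B\ge1$ is an upper bound for $-X_0$, every $X_t$, and every $X_{t+1}-X_t$, then*

$$
\mathcal E_c(T,\delta)\ge\Pr\nolimits_{\pi_e}(\mathcal G)\,\exp(y_{N-2}-3B)-T.
$$

**Proof.** *Step 1: the drift.* Let

$$
z_t=\bar{\mathbb E}[W_te^{X_t}],\qquad \mu=\sum_{t=0}^{N-2}\bar{\mathbb E}\big[W_te^{X_t}(X_{t+1}-X_t)\big].
$$

The definitions give $z_t/z_{t+1}=e^{y_t}$ and $\mu=\sum_{t=0}^{N-2}z_t(g_t-y_t)$. The term $t=0$ equals $z_0$. Each later term equals $z_t(1-e^{y_{t-1}})=z_t-z_{t-1}$. Hence

$$
\mu=z_{N-2}>0,\qquad \mu/z_{N-1}=e^{y_{N-2}}. \tag{4}
$$

*Step 2: the POMDP.* Steps 2 and 3 use only that $\mu>0$ and that $B$ is a bound as stated. Suppose first that all $X_t$ take values in a grid $\eta\mathbb Z$.

Each prelude time has its own observation. If $\mathcal G$ fails, the episode ends after the prelude. Otherwise the environment draws $Y$ from $\{0,\eta,\dots,Y_{\max}\}$, independently of the actions, with $\Pr(Y=x)\propto e^{-x}$. It shows $O_t=Y+X_t$ for $0\le t\le N-1$ and then terminates. The hidden state records $t$, $Y$ and the past actions. Every step has reward 1. The true return is therefore at most $T$, and the predicted return is the model's expected episode length.

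The weight at the last prelude step contains all ratios so far. By (3), the model enters the ladder with the true law under $\pi_e$. This is immediate when $c=1$. Since $X_0\ge-B$, the probability of entering at height at least $B$ is, in the limit $Y_{\max}\to\infty$, at least $\Pr_{\pi_e}(\mathcal G)e^{-2B-\eta}$.

Consider a grid point $x\ge B$ such that $x-X_t\le Y_{\max}$ for all $t$ and all action sequences. Given the actions, $\Pr(Y+X_t=x)$ is a fixed constant times $e^{-x}e^{X_t}$. By (3), the model at $x$ acts as follows:

1. It draws a time $t$ and an action sequence in $\mathcal G$, with probability proportional to $W_te^{X_t}$.
2. If $t=N-1$, it terminates. Otherwise it moves by $X_{t+1}-X_t$.

This rule does not depend on $x$. Put $Z=\sum_{t\le N-2}z_t$. On these grid points the model is a random walk whose steps are at most $B$ and have mean $\mu/Z$. The walk is killed at an independent geometric time of mean $(Z+z_{N-1})/z_{N-1}$.

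*Step 3: escape.* Let $\Sigma_j$ be the partial sums of the steps, with $\Sigma_0=0$, and let $\Sigma_j^*=\max_{0\le i\le j}\Sigma_i$. We use the duality argument of Feller (1971, Chapter XII). Reversing the first $j$ steps shows that $\Sigma^*_j-\Sigma^*_{j-1}$ has the law of $(\min_{1\le i\le j}\Sigma_i)^+$.

This variable is at most $B$, and is positive with probability $P_j=\Pr(\Sigma_1,\dots,\Sigma_j>0)$. Therefore

$$
j\mu/Z\le\mathbb E\Sigma_j^*\le B\sum_{i=1}^jP_i.
$$

Since $P_j$ is nonincreasing, the walk never goes below its starting point with probability at least $\mu/(BZ)$.

For a fixed start and a fixed number of steps, the upper boundary is irrelevant once $Y_{\max}$ is large. By Fatou's lemma, the lower limit of the predicted return as $Y_{\max}\to\infty$ is at least

$$
\Pr\nolimits_{\pi_e}(\mathcal G)\,e^{-2B-\eta}\cdot\frac{\mu}{BZ}\cdot\frac{Z}{z_{N-1}}.
$$

*Step 4: rounding.* For general $X_t$, round their finitely many values to $\eta\mathbb Z$ and let $\eta\to0$. The rounded values satisfy the bounds with $B+\eta$, and their $\mu$ and $z_{N-1}$ converge to the original ones. The lemma follows from (4) and $B\le e^B$. ∎

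We use two designs.

**Design I (delayed response).** Let $\mathcal G$ be the sure event, let $\alpha=\operatorname{artanh}\delta\le2\delta$, and set

$$
G_t=\alpha\sum_{j=1-c}^{t-1}\min(t-j,c)\,A_j .
$$

Then $G_{t+1}-G_t=\alpha\sum_{j=t-c+1}^tA_j$. Since $1+\delta a=e^{\alpha a}/\cosh\alpha$ for $a=\pm1$,

$$
W_te^{G_t}=(\cosh\alpha)^{-c}\exp\Big(\alpha\sum_{j=1-c}^t\min(t-j+1,c)\,A_j\Big).
$$

It follows that $\nu_{t+1}/\nu_t=\cosh(c\alpha)$. Under the law tilted by $W_te^{G_t}$, the action $A_{t-i+1}$ has mean $\tanh(i\alpha)$ for $1\le i\le c$. Every gain therefore equals

$$
g=\alpha\sum_{i=1}^c\tanh(i\alpha)-\log\cosh(c\alpha)=\sum_{i=1}^c\int_{(i-1)\alpha}^{i\alpha}\big(\tanh(i\alpha)-\tanh x\big)\,dx.
$$

Bounding the derivative of $\tanh$ gives

$$
\frac{c\alpha^2}{2\cosh^2(c\alpha)}\le g\le\frac{c\alpha^2}2. \tag{5}
$$

For $y\le0$ we have $e^y-1\ge2y/(2-y)$. Induction from $y_0\ge-1$ then gives $y_t\ge-2/(t+2)$. Hence $s_{t+1}-s_t\le2/(t+2)$ and $s_t\le2\log T$. Also $|G_t|\le\alpha cT$. So Lemma 8 applies with

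$$
B=\alpha cT+2\log T+1,\qquad y_{N-2}\ge F_g^{N-2}(-1). \tag{6}
$$

**Design II (a forgotten streak).** Let $c\ge2$, let $\mathcal G$ be the event that every prelude action is $+1$, and let $G_t=0$. Then $\Pr_{\pi_e}(\mathcal G)\ge2^{-c}$ and

$$
\nu_t=2^{1-c}(1+\delta)^{\max(c-1-t,\,0)}.
$$

The gain is $\log(1+\delta)$ for $t\le c-2$ and zero afterwards. Since $s_{t+1}-s_t=g_t-y_t\le1$, Lemma 8 applies with $B=T$.

## Appendix D. Proofs of the Theorems

### Proof of Theorem 3

Let $\kappa=\frac12\big(\psi(1+\delta,1)+\psi(1-\delta,1)\big)=\delta^2/2+O(\delta^4)$. Both $\kappa$ and $\kappa+\delta^3$ lie in $(0,1]$. By Lemma 7, both $\tau(\kappa)$ and $\tau(\kappa+\delta^3)$ equal $2\pi/\delta+O(1)$.

*Upper bound.* For $c=1$ we have $W_t=\rho_t$. Given the history through $O_t$, this ratio has mean 1 and lies in $[1-\delta,1+\delta]$. Thus $\mathbb E[w_t\xi_t]=0$, and convexity of $\psi(\cdot,1)$ gives $Q\le\kappa U$.

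Apply Lemma 6 with $k=\kappa+\delta^3$ and $y_{-1}=-1$, followed by Lemma 7:

$$
\delta^3U\le F_k^{T+1}(-1)+1\le3\,\mathrm{tow}(h+C).
$$

By Lemma 2, the predicted return lies in $[0,U]$. The true return lies in $[0,T]$, and $T=2\pi/\delta+h\le3\delta^{-3}\mathrm{tow}(h)$. This proves the upper bound.

*Lower bound.* The claim is trivial when $h<C$, so we may assume that $h$ exceeds any given absolute constant. Use Design I with $c=1$, whose gain is $g=\alpha\delta-\log\cosh\alpha=\kappa$. By (6) and Lemma 7, $y_{T-2}\ge\mathrm{tow}(h-C_1)$ for an absolute constant $C_1$. Since $\delta T\le2\pi+h$,

$$
e^{-3B}=e^{-3\alpha T-3}\,T^{-6}\ge\delta^6e^{-O(h)}.
$$

For large $h$, we have $\exp\big(\mathrm{tow}(h-C_1)-O(h)\big)\ge\mathrm{tow}(h-C_1)$. Lemma 8 now gives the claim.

*The case $\delta T\le\theta<2\pi$.* If $\delta\le\varepsilon_\theta$, apply Theorem 4(a), whose proof below does not use Theorem 3. Otherwise, since $h<0$, the upper bound gives $\mathcal E_1\le3\varepsilon_\theta^{-3}\mathrm{tow}(C)$. This is at most $K_\theta\delta T^2$ for a suitable $K_\theta$. ∎

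### Proof of Theorem 4(a)

Write $\lambda=\delta\sqrt c$ and suppose that $\delta c^2\le\varepsilon$. Then $\lambda$, $c\delta$ and $c\lambda$ are all at most $\varepsilon$. Implied constants depend only on $\theta$, and $\varepsilon$ is taken sufficiently small in terms of $\theta$.

*Step 1: bounding $Q$.* We have $|\xi_t|\le2c\delta$. Given the history through $O_{t-c}$, the variable $\xi_t$ has mean zero and second moment at most $(1+\delta^2)^c-1\le(1+O(\varepsilon))\lambda^2$.

For a process $(Z_t)$, write $\|Z_t\|^2=\sum_{t=-1}^{T-1}\mathbb EZ_t^2$. Put $\phi_t=\sqrt{w_t}$ and

$$
D=\|\phi_{t+1}-\phi_t\|^2,\qquad V=\|\phi_t\xi_t\|^2,\qquad V_0=\|\phi_{t-c}\xi_t\|^2.
$$

The conditional moment bound gives $V_0\le(1+O(\varepsilon))\lambda^2(U+T)$. Taylor expansion of $\psi(1+\xi,1)$ gives $Q\le(\frac12+O(\varepsilon))V\le V$.

Since $\psi(b,a)\ge(\sqrt b-\sqrt a)^2$, identity (2) implies

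$$
\sqrt D\le\|\phi_{t+1}-\phi_t\sqrt{W_t}\|+\|\phi_t(\sqrt{W_t}-1)\|\le\sqrt Q+\sqrt V\le2\sqrt V.
$$

The triangle inequality gives $\|\phi_t-\phi_{t-c}\|\le c\sqrt D$. Consequently

$$
\sqrt V\le\sqrt{V_0}+2c\delta\cdot c\sqrt D\le\sqrt{V_0}+4\varepsilon\sqrt V.
$$

It follows that

$$
V\le(1+O(\varepsilon))\lambda^2(U+T),\qquad Q\le\big(\tfrac12+O(\varepsilon)\big)\lambda^2(U+T). \tag{7}
$$

Also $\mathbb E[w_t\xi_t]=\mathbb E[(w_t-w_{t-c})\xi_t]$. By the Cauchy–Schwarz inequality,

$$
\sum_t\big|\mathbb E[w_t\xi_t]\big|\le c\sqrt D\,\big(\sqrt V+\sqrt{V_0}\big)=O\big(c\lambda^2(U+T)\big). \tag{8}
$$

*Step 2: a slow orbit.* Fix $\theta'\in(\theta,2\pi)$ and $b>0$ with $4\arctan b>\theta'$. Put $\sigma=(\theta'/\theta)\lambda$ and $k=\sigma^2/2$, so that $\sigma T\le\theta'$. Let $\omega(y)=(2/\sigma)\arctan(y/\sigma)$.

For $|y|\le b\sigma$, we have $F_k(y)-y=\frac12(\sigma^2+y^2)(1+O(\sigma))$. Since $\omega'(y)=2/(\sigma^2+y^2)$, this gives $\omega(F_k(y))-\omega(y)=1+O(\sigma)$. For small $\varepsilon$,

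$$
(T+1)(1+O(\sigma))\le\frac4\sigma\arctan b=\omega(b\sigma)-\omega(-b\sigma).
$$

By induction, the orbit starting from $y_{-1}=-b\sigma$ stays in $[-b\sigma,b\sigma]$ through $y_T$. Thus $|y_t|=O(\lambda)$ and $y_T-y_{-1}=O(\lambda^2T)$.

Insert this orbit, (7) and (8) into Lemma 6. Dividing by $\lambda^2/2$ and using $c\lambda\le\varepsilon$, we obtain

$$
(\theta'/\theta)^2\,U\le(1+O(\varepsilon))\,U+O(T).
$$

Since $U$ is finite and $\theta'>\theta$, we get $U=O(T)$ for small $\varepsilon$. Hence $V$ and $D$ are $O(\lambda^2T)$.

*Step 3: the error.* Since $\phi_{-1}=1$, we have $\mathbb E(\phi_t-1)^2\le TD$ for $0\le t<T$. Therefore

$$
\sum_t\mathbb E|w_tW_t-1|\le\|\phi_t-1\|\,\|\phi_t+1\|+\sqrt{UV}=O(\lambda T^2).
$$

By Lemma 2, the prediction is within $O(\lambda T^2)$ of $J(\pi_b;M)$. The true return of $\pi_e$ is also this close to $J(\pi_b;M)$, because

$$
|J(\pi_e;M)-J(\pi_b;M)|\le\sum_{t<T}\mathbb E\Big|\prod_{j\le t}\rho_j-1\Big|\le T\sqrt{(1+\delta^2)^T-1}=O(\delta T^{3/2}).
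$$

This proves part (a). ∎

### Proof of Theorem 4(b) and (c)

For (b), monotonicity in $\delta$ lets us take $\delta=\theta/(\sqrt c\,(T-c))$. Then $c\alpha=O(T^{-1/2})$, uniformly in $c\le T/3$. Use Design I. By (5) and Lemma 7,

$$
g=(1+o(1))\,c\delta^2/2,\qquad \tau(g)=(2\pi/\theta+o(1))(T-c).
$$

Put $\beta=(1-2\pi/\theta)/2$. Since $T-c\ge2T/3$, we have $N-2-\tau(g)\ge\beta T$ for large $T$. By (6) and Lemma 7, $y_{N-2}\ge\mathrm{tow}(\beta T)$ and $B\le3T^2$. For large $T$, Lemma 8 gives

$$
\mathcal E_c(T,\delta)\ge\exp\big(\mathrm{tow}(\beta T)-9T^2\big)-T\ge\mathrm{tow}(\beta T).
$$

For (c), use Design II, and let $k=\log(1+\delta)\ge\delta/2$. The hypothesis forces $c\ge\sqrt{2K_0}$, so $c$ and $T$ are large when $K_0$ is. By Lemma 7, for large $K_0$,

$$
\tau(k)\le2\pi c/\sqrt{K_0}+O(1)\le c-2.
$$

Thus $y_{c-2}\ge2$. The remaining $N-c\ge T/3$ iterations apply $F_0$, so $y_{N-2}\ge\mathrm{tow}(T/3)$. Lemma 8 gives

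$$
\mathcal E_c(T,\delta)\ge2^{-c}\exp\big(\mathrm{tow}(T/3)-3T\big)-T\ge\mathrm{tow}(T/3).
$$

This proves part (c). ∎

### Proof of Theorem 5

*The instance.* A corridor has observations $-\ell,\dots,\ell$ and a hidden direction. An episode starts at one end, walks to the other end, and terminates on the next step. It collects reward 1 on each of its $T$ steps. Actions have no effect on the dynamics.

Away from the center, both policies take the same fixed action. At the center, $\pi_b=(1/2,1/2)$ and $\pi_e=(3/4,1/4)$. The weight is therefore 1 before the center, and $3/2$ or $1/2$ from the center onward.

Take $K$ corridors with disjoint observations, and let $n\ge2K$. Each of the $2K$ starting states has probability $1/n$. The remaining probability goes to one further state, which has its own observation and terminates at once with reward zero. The policies agree there.

*A trap is likely.* Call a corridor a *trap* if, in each direction, the data contain exactly two episodes of final weight $1/2$ and exactly one of final weight $3/2$.

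The $4K$ relevant counts are multinomial cells, each of probability $1/(2n)$. Their joint law does not depend on $T$. As $n\to\infty$, it converges to that of independent Poisson variables with mean $1/2$. In the limit, corridors are traps independently, each with probability $(16e)^{-2}$. We can therefore fix $K$, and then $n_0\ge2K$, so that some corridor is a trap with probability at least $0.9$ for all $n\ge n_0$.

*A trap holds the model.* At each noncentral observation of a trap, inward transitions have total weight $3$ and outward transitions have total weight $5/2$. The model moves inward with probability $6/11$. It moves outward with probability $5/11$, which at an end means termination. Both actions are observed at the center, and both lead to distance 1.

Let $e_j$ be the model's expected time to reach distance $j+1$ from distance $j$, where distance $\ell+1$ means termination. Then $e_0=1$ and $e_j=\frac{11}5+\frac65e_{j-1}$, so $e_\ell\ge(6/5)^\ell$.

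The model starts at an end of the trap with probability $6/n$. All estimated rewards in the trap equal 1, and all others are nonnegative. Its predicted return is therefore at least $6(6/5)^\ell/n$. ∎
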